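\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\cf}{{\cal F}}
\newcommand{\cn}{{\cal N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\gm}{\gamma}
\newcommand{\Dl}{\Delta}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\epf}{\hfill$\diamondsuit$\medskip}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Truncated Stochastic Approximation with Bounds that May Miss the Root:
Necessary and Sufficient Conditions for Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Convergence theorems for stochastic approximation with random moving bounds
assume that the bounds eventually contain the root. We remove this assumption.
Under standard conditions on the drift and the noise, the procedure converges
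to the root if and only if the truncations alone, composed over one unit of
step-size time, displace the root by a vanishing amount. We derive sharp
geometric criteria and a sufficient condition for general Lyapunov functions,
and give examples.
\end{abstract}

\begin{center}
Keywords: {\small Stochastic approximation, Moving bounds, Products of
projections, Recursive estimation}
\end{center}

\section{Introduction}

The stochastic approximation (SA) method of Robbins and Monro \cite{RM} finds a
root $z^0$ of a function that is observed with error. Its iterates are often
truncated, either to keep them stable or to exploit side information about
$z^0$. Sharia \cite{Sh} proved convergence for a general scheme of this kind,
with random convex truncation sets $U_t\subset\R^m$, matrix step sizes and time
dependent regression functions. That theorem (Lemmas 2.2 and 2.3 of \cite{Sh})
makes two demands on the sets. They must be {\em admissible}, meaning that
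$z^0\in U_t$ for all large $t$. Also, from some time on, no truncation may
increase the Lyapunov function; this is condition (L) of \cite{Sh}. Our purpose
is to find what is really required of the sets.

To explain the question, consider the recursion
\begin{equation}\label{simple}
Z_t=\big[\,Z_{t-1}+\gm_t\,(R(Z_{t-1})+\ve_t)\,\big]_{U_t},\qquad t=1,2,\dots,
\end{equation}
where $[\,\cdot\,]_U$ is the nearest point projection on $U$, the $\gm_t$ are
positive numbers, and $(z-z^0)^TR(z)<0$ for $z\ne z^0$. In statistical
estimation, natural choices of $U_t$ are a confidence region built from an
auxiliary estimator, or a constraint with estimated coefficients. Such sets are
usually not admissible. For instance, by the law of the iterated logarithm, the
usual confidence interval of a fixed level for a mean misses the mean infinitely
often. What one does know is that
$$
d_t={\rm dist}(z^0,U_t)\to0 .
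$$
This is clearly necessary for convergence, but it is not sufficient. In Example
2 below, $\gm_t=1/t$, $d_t=O(t^{-1/2})$, and $Z_t$ converges almost surely to a
wrong point.

The correct test is as follows. Start at the root at time $s$ and apply the
truncations only, with no drift and no noise, until the step sizes have added up
to one. Let $D_s$ be the greatest distance from the root reached in this way.
Under the conditions on $R$ and $\ve_t$ given in Corollary \ref{classical},
\begin{equation}\label{iff}
\{Z_t\to z^0\}=\{D_s\to0\}\qquad\mbox{almost surely},
\end{equation}
for {\em every} adapted sequence of nonempty closed convex sets. The event on
the right involves neither $R$ nor the noise. So, if the bounds are harmless for
one such procedure, they are harmless for all others with the same step sizes.

Truncations that vary in time have a long history. Expanding truncations were
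studied by Chen and Zhu \cite{CZ}, Andrad\'ottir \cite{And}, and Andrieu and
Vihola \cite{AV}. For a fixed set, see Kushner and Clark \cite{KC} and the recent
paper \cite{BM}. Ermoliev and Gaivoronski \cite{EG} give sufficient conditions
for procedures that optimise while the problem is still being approximated. The
work closest to ours is that of Sharia and Zhong \cite{SZ1,SZ2}, who extend
\cite{Sh} to time dependent Lyapunov functions and obtain rates and further
asymptotics. They retain admissibility, and their convergence lemma retains (L).
Necessary and sufficient conditions on the {\em noise} are known \cite{WCK}, and
noise of infinite variance is treated in \cite{KRV,Ng}; we claim no novelty for
our noise condition. We do not know of an earlier necessary and sufficient
condition on the {\em bounds}.

Several of our tools are borrowed. These are the almost supermartingale theorem
\cite{RS}, the time windows of \cite{KC}, Moreau's envelope \cite{Mo1}, and
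estimates of the type used for his sweeping process \cite{Mo2}. De Bernardi and
Miglierina \cite{DM} showed that small perturbations of the sets can spoil
alternating projections, and that an interior point prevents this. The polyhedral
estimate in the Appendix is a discrete form of the Lipschitz property of the
polyhedral Skorokhod problem \cite{DI}, and is related to Meshulam's boundedness
theorem \cite{Me}.

In summary, the results are these.
(1) The theorem of \cite{Sh} remains true, in its full generality, without
admissibility and with (L) violated by summable amounts. For the Euclidean
Lyapunov function it is enough that $\sum d_t^2<\infty$. Under the hypotheses of
\cite{Sh}, this condition is also necessary for each given non-random sequence of
sets whose diameters stay away from zero.
(2) When the mean step is of the same order as the inward drift and the noise
obeys the usual summability condition, the exact criterion is \eqref{iff}. This
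is the main result. For a general Lyapunov function it suffices that (L) hold
asymptotically for products of truncations.
(3) For \eqref{simple}, the condition $d_t=o(\sqrt{\gm_t})$ suffices for all
convex sets, and we find the best possible condition on $d_t$ when $m\ge2$. For
intervals, boxes, order restrictions and balls of bounded radius, convergence is
equivalent to $d_t\to0$.

Section 2.1 sets up the notation. The convergence lemmas and theorems are proved
in Section 2.2. Section 2.3 turns them into explicit conditions and shows that
these are sharp. Section 2.4 contains examples, and two technical lemmas are
proved in Section 3.

\section{Convergence}

\subsection{Main objects and notation}

We work on a filtered probability space $(\Omega,\cf,(\cf_t)_{t\ge0},P)$. The
random fields $R_t(z)\in\R^m$ and $\gm_t(z)\in\R^{m\times m}$ are
${\cal B}(\R^m)\otimes\cf_{t-1}$-measurable, and $\ve_t(z)\in\R^m$ is
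${\cal B}(\R^m)\otimes\cf_t$-measurable. The non-random point $z^0$ is a root of
every $R_t$. A {\em truncation sequence} is a sequence of random nonempty closed
convex sets $U_t\subset\R^m$ such that $\Phi_tz=[z]_{U_t}$ is $\cf_t$-measurable
for each $z$. The sets need not contain $z^0$. With $\Psi_t=R_t+\ve_t$ and an
$\cf_0$-measurable $Z_0$, the procedure is
\begin{equation}\label{TSA}
Z_t=\big[\,Z_{t-1}+\gm_t(Z_{t-1})\Psi_t(Z_{t-1})\,\big]_{U_t},\qquad t=1,2,\dots
\end{equation}
Put
$$
g_t=\gm_t(Z_{t-1})R_t(Z_{t-1}),\qquad w_t=\gm_t(Z_{t-1})\ve_t(Z_{t-1}),
$$
$$
\Dl_t=Z_t-z^0,\qquad Y_t=\Dl_{t-1}+g_t+w_t,\qquad d_t=\|\Phi_tz^0-z^0\| .
$$
We assume throughout that $E\{w_t\mid\cf_{t-1}\}=0$, and write
$\sigma_t^2=E\{\|w_t\|^2\mid\cf_{t-1}\}\le\infty$. The gradient $V'$ of a
function $V$ is a row vector, and $[a]^\pm=\max(\pm a,0)$.

A {\em clock} is a predictable sequence $a_t\in[0,1]$ with $a_t\to0$ and
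$\sum a_t=\infty$. For scalar step sizes one usually takes $a_t=\gm_t$. Given a
clock, let
$$
\tau(s)=\min\Big\{t>s:\ \sum_{k=s+1}^ta_k\ge1\Big\},\qquad s_0=0,\quad
s_{j+1}=\tau(s_j).
$$
The function $\tau$ is nondecreasing, the $s_j$ are stopping times, and
$1\le\sum_{k=s+1}^{\tau(s)}a_k\le2$. Let $\Phi_{s,t}=\Phi_t\circ\dots\circ\Phi_{s+1}$,
with $\Phi_{s,s}$ the identity, and define
\begin{equation}\label{A}
D_s=\max_{s\le t\le\tau(s)}\|\Phi_{s,t}z^0-z^0\|,\qquad A=\{D_s\to0\}.
\end{equation}
Note that $d_t\le D_{t-1}$. We call $V:\R^m\to\R$ {\em proper} if it is
continuously differentiable, $V(0)=0$, $V(u)>0$ for $u\ne0$, and $V(u)\to\infty$
as $\|u\|\to\infty$. For a proper $V$, let $A_V$ be the event that
\begin{equation}\label{AV}
\limsup_{s\to\infty}\ \max_{s\le t\le\tau(s)}V(\Phi_{s,t}z-z^0)\le V(z-z^0)
\qquad\mbox{for all }z\in\R^m .
\end{equation}

\begin{remark}\label{unif}\rm
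Taking $z=z^0$ shows that $A_V\subset A$. Projections are nonexpansive, so
$\|\Phi_{s,t}z-z^0\|\le\|z-z^0\|+D_s$ for $s\le t\le\tau(s)$. Hence
$$
A_V=A\qquad\mbox{when }V(u)=\|u\|^2 .
$$
For the same reason, on $A$ the functions $z\mapsto V(\Phi_{s,t}z-z^0)$,
$s\le t\le\tau(s)$, are equicontinuous on compact sets. Therefore $A_V$ is
measurable, and on $A_V$ the relation \eqref{AV} holds uniformly on compact sets.
\end{remark}

We use two standard facts. First, if $x=[y]_U$ and $p\in U$, then
\begin{equation}\label{VI}
(y-x)^T(x-p)\ge0,\qquad\mbox{and so}\qquad\|y-p\|^2\ge\|x-p\|^2+\|y-x\|^2 .
\end{equation}
The second is the Robbins--Siegmund theorem \cite{RS}. Let $X_t\ge0$ be adapted,
let $B_t,C_t\ge0$ be predictable, and let
$E\{X_t\mid\cf_{t-1}\}\le(1+B_t)X_{t-1}-C_t$. Then, on $\{\sum B_t<\infty\}$,
$X_t$ has a finite limit and $\sum C_t<\infty$.

\medskip\noindent{\bf\em Convention.}
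Relations between random variables or events are understood up to null sets.
``Eventually'' means for all $t$ beyond a finite random time. As in \cite{Sh}, an
infimum over the empty set equals $1$. In all proofs we translate the
coordinates so that $z^0=0$ and $\Dl_t=Z_t$.

\subsection{Convergence lemmas and theorems}

We first keep the hypotheses of \cite{Sh} on the drift and the noise, and weaken
only those on the bounds.

\begin{lemma}\label{first}
Let $Z_t$ be given by \eqref{TSA} with any truncation sequence. Let $V\ge0$ have
continuous and bounded second derivatives and, writing $z=z^0+u$, put
$$
\cn_t(u)=V'(u)\gm_t(z)R_t(z)+\tfrac12\sup_v\|V''(v)\|\,
E\{\|\gm_t(z)\Psi_t(z)\|^2\mid\cf_{t-1}\}.
$$
As in \cite{Sh}, this conditional moment is assumed to be finite at $z=Z_{t-1}$
and computable there by substitution. Suppose that
\begin{description}
\item[(L$'$)] $\displaystyle\sum_t\frac{[V(\Dl_t)-V(Y_t)]^+}{1+V(Y_t)}<\infty$;
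\item[(S)] $\displaystyle\sum_t\frac{[\cn_t(\Dl_{t-1})]^+}{1+V(\Dl_{t-1})}<\infty$.
\end{description}
Then $V(\Dl_t)$ has a finite limit and $\sum_t[\cn_t(\Dl_{t-1})]^-<\infty$.
Moreover, $Z_t\to z^0$ if in addition
\begin{description}
\item[(C)] for each $\ve\in(0,1)$,
$$
\sum_t\inf\big\{[\cn_t(u)]^-:\ \ve\le V(u)\le1/\ve,\ z^0+u\in U_{t-1}\big\}=\infty
$$
and $\ \liminf_t\,\inf\{V(u):\|u\|\ge\ve,\ z^0+u\in U_t\}>0$.
\end{description}
\end{lemma}

\pf Let $\ell_t$ and $B_t$ be the terms of the series in (L$'$) and (S). The
products $\Lambda_t=\prod_{k\le t}(1+\ell_k)$ are adapted and increase to a
finite limit. Put $X_t=(1+V(\Dl_t))/\Lambda_t$. By the definition of $\ell_t$,
$X_t\le(1+V(Y_t))/\Lambda_{t-1}$. Taylor's formula gives
$E\{V(Y_t)\mid\cf_{t-1}\}\le V(\Dl_{t-1})+\cn_t(\Dl_{t-1})$. Hence
$$
E\{X_t\mid\cf_{t-1}\}\le(1+B_t)X_{t-1}-[\cn_t(\Dl_{t-1})]^-/\Lambda_{t-1},
$$
and the first assertion follows from the Robbins--Siegmund theorem. The rest is
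the argument of \cite{Sh}. If $\lim V(\Dl_t)>0$, then, since
$Z_{t-1}\in U_{t-1}$, the first part of (C) contradicts
$\sum[\cn_t(\Dl_{t-1})]^-<\infty$. So $V(\Dl_t)\to0$, and the second part of (C)
gives $\Dl_t\to0$. \epf

Condition (L) of \cite{Sh} says that the series in (L$'$) has finitely many
nonzero terms. Thus Lemma \ref{first} contains Lemmas 2.2 and 2.3 of \cite{Sh}.
In the Euclidean case it leads to an exact condition.

\begin{theorem}\label{square}
Let $V(u)=\|u\|^2$.
\begin{description}
\item[(a)] If {\rm(S)} and {\rm(C)} hold and $\sum d_t^2<\infty$, then $Z_t\to z^0$.
\item[(b)] Let $U_t$ be any non-random truncation sequence with
$\liminf{\rm diam}\,U_t>0$ and $\sum d_t^2=\infty$, and let $\gm_t$ be any
positive numbers. Then there is a procedure \eqref{TSA} with these bounds and
step sizes which satisfies {\rm(S)} and {\rm(C)}, and for which $P(Z_t\to z^0)=0$.
\end{description}
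\end{theorem}

\pf (a) Let $v=Y_t-Z_t$. By \eqref{VI} with $p=\Phi_t0$, we have
$v^TZ_t\ge-d_t\|v\|$. So
$$
\|Y_t\|^2\ge\|Z_t\|^2-2d_t\|v\|+\|v\|^2\ge\|Z_t\|^2-d_t^2 ,
$$
and (L$'$) holds.

(b) Fix $\rho>0$ with $2\rho<\liminf{\rm diam}\,U_t$. Let $x_t$ be a point of
$U_t$ of norm $\rho$ if there is one, and let $x_t=0$ otherwise. Let $\zeta_t$ be
independent and uniform on $(0,1)$, with their natural filtration, and put
$$
\gm_t\Psi_t(z)=-z+x_t\,{\bf1}\{\zeta_t\le\|z\|^2/(2\rho^2)\},\qquad R_t(z)=E\Psi_t(z).
$$
Then $R_t(0)=0$ and
$\cn_t(u)=E\|u+\gm_t\Psi_t(u)\|^2-\|u\|^2\le-\|u\|^2/2$. So (S) and (C) hold.

Since $\|Z_t\|\ge d_t$, we are done unless $d_t\to0$. In that case, for large $t$
the convex set $U_t$ has points of norm less than $\rho$ and points of norm
greater than $\rho$. Hence $x_t\in U_t$ and $\|x_t\|=\rho$. The independent events
$\{\zeta_t\le d_{t-1}^2/(2\rho^2)\}$ occur infinitely often by the
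Borel--Cantelli lemma, and for large $t$ each of them forces $Z_t=x_t$. \epf

The procedure in (b) makes jumps of a fixed size, which (S) and (C) allow. The
usual SA procedures move in small steps, and they tolerate much larger errors in
the bounds. We describe them by the following conditions, relative to a clock
$a_t$. The quantities $K,c,\rho$ may be random. They are positive and finite, and
may depend on $M$ or $\ve$.
\begin{description}
\item[(H1)] For each $M$, eventually $\|g_t\|\le Ka_t$ whenever $\|\Dl_{t-1}\|\le M$.
\item[(H2)] For each $M$,
$\ \sum_tE\{\min(\|w_t\|,\|w_t\|^2)\mid\cf_{t-1}\}\,{\bf1}\{\|\Dl_{t-1}\|\le M\}<\infty$.
\item[(H3)] For each $\ve\in(0,1)$, eventually $V'(\Dl_{t-1})g_t\le-ca_t$ whenever
$\ve\le\|\Dl_{t-1}\|\le1/\ve$.
\item[(H4)] $\|g_t\|=o(a_t)$ on the event $\{Z_t\to z^0\}$.
\item[(H5)] There are $q_t\ge0$ with $\sum q_t<\infty$ such that eventually,
whenever $\|\Dl_{t-1}\|\ge\rho$,
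$$
2\Dl_{t-1}^Tg_t+\|g_t\|^2+\sigma_t^2\le
-c\,\big(a_t\|\Dl_{t-1}\|+\|g_t\|\big)+q_t\|\Dl_{t-1}\|^2 .
$$
\end{description}
Condition (H4) expresses continuity of the regression function at the root.
Condition (H5) serves only to exclude escape to infinity. It holds trivially if
the $U_t$ eventually lie in a bounded set.

Fix $M$ and write $J_t={\bf1}\{\|\Dl_{t-1}\|\le M\}$. By Lemma \ref{noise} in the
Appendix, (H1) and (H2) imply that, for each bounded predictable sequence
$\xi_t\in\R^m$,
\begin{equation}\label{small}
\sum_tJ_t\,\xi_t^Tw_t\ \mbox{ converges},\qquad
\lim_{s\to\infty}\sum_{k=s+1}^{\tau(s)}J_k\|g_k+w_k\|^2=0 .
\end{equation}

The next lemma is the key step. Condition \eqref{AV} concerns uninterrupted
products of truncations, whereas in \eqref{TSA} these alternate with noise terms
whose total length over a window is typically unbounded. We deal with this by
building a function close to $V$ which no truncation increases.

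\begin{lemma}\label{descent}
Let {\rm(H1)} and {\rm(H2)} hold and let $V$ be proper. Then on $A_V$ the
following is true for all $M$ and $\eta>0$. If $j$ is large enough,
$s_j\le s<t\le s_{j+1}$, and $\|\Dl_k\|\le M$ for $s\le k<t$, then
\begin{equation}\label{desc}
V(\Dl_t)\le V(\Dl_s)+\sum_{k=s+1}^tV'(\Dl_{k-1})g_k+\eta .
\end{equation}
\end{lemma}

\pf Fix positive integers $M$ and $\lambda$. Let $\bar V=\max_{\|u\|\le M+1}V(u)$
and $\rho_\lambda=(\bar V/\lambda)^{1/2}$. On the ball
$\|u\|\le M+2+\bar V^{1/2}$, let $L$ bound $\|V'\|$ and let $\varpi$ be the
modulus of continuity of $V'$. For $s_j\le t\le s_{j+1}$ define
$$
W_{j,t}(z)=\min_{s_j\le r\le t}\ \min_{y\in\R^m}
\big\{V(y)+\lambda\|z-\Phi_{r,t}y\|^2\big\}.
$$
The minimum is attained because $V$ is proper. Since $\Phi_t$ is nonexpansive and
$\Phi_{r,t}=\Phi_t\circ\Phi_{r,t-1}$ for $r<t$,
\begin{equation}\label{mono}
W_{j,t}(\Phi_tz)\le W_{j,t-1}(z),\qquad s_j<t\le s_{j+1}.
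\end{equation}

We first compare $W_{j,t}$ with $V$. Put
$$
\delta_j=\sup\{V(\Phi_{r,t}y)-V(y):\ V(y)\le\bar V,\ s_j\le r\le t\le s_{j+1}\}\ge0 .
$$
As $s_{j+1}\le\tau(r)$ here, Remark \ref{unif} shows that $\delta_j\to0$ on $A_V$.
Let $\|z\|\le M+1$, let $(r,y)$ be a minimiser for $W_{j,t}(z)$, and put
$\hat z=\Phi_{r,t}y$. The choice $r=t$, $y=z$ shows that
$W_{j,t}(z)\le V(z)\le\bar V$. Hence $V(y)\le\bar V$ and
$\|z-\hat z\|\le\rho_\lambda$. It follows that, for every $x\in\R^m$,
\begin{equation}\label{sand}
V(\hat z)-\delta_j+\lambda\|z-\hat z\|^2\le W_{j,t}(z)\le V(x)+\lambda\|z-x\|^2 .
\end{equation}
In particular,
\begin{equation}\label{value}
V(z)-L\rho_\lambda-\delta_j\le W_{j,t}(z)\le V(z).
\end{equation}
Now take $x=\hat z+h$ in \eqref{sand}, with $\|h\|=\lambda^{-2}$. This gives
\begin{align*}
2\lambda(z-\hat z)^Th&\le V(\hat z+h)-V(\hat z)+\lambda\|h\|^2+\delta_j\\
&\le V'(z)h+\varpi(\rho_\lambda+\lambda^{-2})\|h\|+\lambda\|h\|^2+\delta_j .
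\end{align*}
The direction of $h$ is arbitrary, so
\begin{equation}\label{slope}
\|2\lambda(z-\hat z)^T-V'(z)\|\le
e_j:=\varpi(\rho_\lambda+\lambda^{-2})+\lambda^{-1}+\lambda^2\delta_j .
\end{equation}

We next follow $W$ along the procedure. For $s_j<k\le s_{j+1}$, let
$\hat Z_{k-1}$ be the point $\hat z$ given by a minimiser for
$W_{j,k-1}(Z_{k-1})$. The index $j$ and the time $s_j$ are
$\cf_{k-1}$-measurable. The function minimised is $\cf_{k-1}$-measurable and
continuous in $y$. So the minimiser can be chosen $\cf_{k-1}$-measurable
(\cite{RW}, Theorem 14.37). The sequence
$\xi_k=2\lambda(Z_{k-1}-\hat Z_{k-1})J_k$ is then predictable and bounded by
$2\lambda\rho_\lambda$ on all of $\Omega$, and \eqref{small} applies to it. If
$J_k=1$, we use \eqref{mono} and then the same minimiser as a candidate at $Y_k$,
to obtain
\begin{align*}
W_{j,k}(Z_k)&\le W_{j,k-1}(Y_k)\\
&\le W_{j,k-1}(Z_{k-1})+\xi_k^T(g_k+w_k)+\lambda\|g_k+w_k\|^2 .
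\end{align*}

Let $s,t$ be as in the statement. On $A_V$ we have $d_t\to0$, so by
\eqref{small}, $\|Z_t\|\le d_t+\|Y_t\|\le M+1$ for large $j$. Sum the last
inequality over $s<k\le t$ and use \eqref{value}, \eqref{slope} and (H1). For
large $j$ this yields \eqref{desc} with $\eta$ replaced by
$$
L\rho_\lambda+\delta_j+2Ke_j+\Big|\sum_{k=s+1}^t\xi_k^Tw_k\Big|
+\lambda\sum_{k=s+1}^tJ_k\|g_k+w_k\|^2 .
$$
By \eqref{small}, the upper limit of this expression as $j\to\infty$, uniformly in
$s$ and $t$, is at most
$L\rho_\lambda+2K\big(\varpi(\rho_\lambda+\lambda^{-2})+\lambda^{-1}\big)$.
This holds outside one null set for all integers $M$ and $\lambda$, and the bound
tends to zero as $\lambda\to\infty$. \epf

\begin{theorem}\label{main}
Let $Z_t$ be given by \eqref{TSA} with any truncation sequence, and let
{\rm(H1)} and {\rm(H2)} hold.
\begin{description}
\item[(a)] If {\rm(H3)} holds for a proper $V$, then on $A_V$ either $Z_t\to z^0$
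or $\|Z_t\|\to\infty$.
\item[(b)] If {\rm(H4)} holds, then $\{Z_t\to z^0\}\subset A$.
\item[(c)] If {\rm(H5)} holds, then $P(A\cap\{\|Z_t\|\to\infty\})=0$.
\end{description}
Thus {\rm(H1)--(H5)} imply $A_V\subset\{Z_t\to z^0\}\subset A$. If they hold with
$V(u)=\|u\|^2$, then for every starting value, almost surely,
$$
Z_t\to z^0\qquad\mbox{if and only if}\qquad D_s\to0 .
$$
\end{theorem}

\pf (a) Fix an outcome in $A_V$ with $\liminf\|Z_t\|<\infty$. Choose $b\ge2$ such
that $V(Z_t)\le b$ infinitely often, and let $0<\beta<1/2$. The set
$G=\{\beta\le V\le b+1\}$ is compact and does not contain $0$. By (H3) there is
$c>0$ such that, eventually, $V'(Z_{k-1})g_k\le-ca_k$ whenever $Z_{k-1}\in G$.
Apply Lemma \ref{descent} with $\eta=\min(\beta,c/2)$ and with $M$ so large that
$\|u\|\le M$ on $\{V\le b+1\}$.

Suppose that $s$ is large and $Z_s,\dots,Z_{t-1}\in G$. Cut $[s,t]$ at the times
$s_j$ and add up \eqref{desc} over the pieces. All but at most two of the pieces
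are complete windows $[s_j,s_{j+1}]$, and on these $\eta\le\frac c2\sum a_k$.
Hence
\begin{equation}\label{exc}
V(Z_t)\le V(Z_s)+2\eta-\frac c2\sum_{k=s+1}^ta_k .
\end{equation}
Let $s$ be large and $\beta\le V(Z_s)\le b$. By \eqref{exc} and induction,
$V(Z_t)\le V(Z_s)+2\beta\le b+1$ until $V(Z_t)$ first falls below $\beta$. It
does so in finite time, since $\sum a_k=\infty$. Thus $V(Z_t)<\beta$ infinitely
often.

If $s$ is large and $V(Z_{s-1})<\beta$, then \eqref{desc} for a single step,
(H1) and $a_s\to0$ give $V(Z_s)\le3\beta\le b$. So each late excursion into
$\{V\ge\beta\}$ starts at a level at most $3\beta$ and never exceeds $5\beta$.
Therefore $\limsup V(Z_t)\le5\beta$. Since $\beta$ is arbitrary, $Z_t\to0$.

\medskip
(b) For $s_j\le k\le s_{j+1}$ put $u_{j,k}=Z_k-\Phi_{s_j,k}0$. For
$s_j<k\le s_{j+1}$ put $\xi_k=u_{j,k-1}{\bf1}\{\|u_{j,k-1}\|\le1\}$. This
sequence is bounded and predictable. Since $\Phi_k$ is nonexpansive,
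$\|u_{j,k}\|\le\|u_{j,k-1}+g_k+w_k\|$. So, if $t\le s_{j+1}$ and
$\|u_{j,k}\|\le1$ for $s_j\le k<t$, then
$$
\|u_{j,t}\|^2\le\|Z_{s_j}\|^2+2\Big|\sum_{k=s_j+1}^t\xi_k^Tw_k\Big|
+\sum_{k=s_j+1}^t\big(2\|g_k\|+\|g_k+w_k\|^2\big).
$$
On $\{Z_t\to0\}$ the right hand side tends to zero as $j\to\infty$, uniformly in
$t\le s_{j+1}$, by (H4) and \eqref{small} with $M=1$. By induction on $t$, for
large $j$ the inequality is therefore valid throughout the window. Hence
$\max_t\|u_{j,t}\|\to0$, and so $D_{s_j}\to0$.

Now let $s_j\le s<s_{j+1}$, so that $\tau(s)\le s_{j+2}$. Nonexpansiveness gives
\begin{align*}
\|\Phi_{s,t}0\|&\le\|\Phi_{s_j,t}0\|+\|\Phi_{s_j,s}0\|
&&\mbox{for }s\le t\le s_{j+1},\\
\|\Phi_{s,t}0\|&\le\|\Phi_{s,s_{j+1}}0\|+\|\Phi_{s_{j+1},t}0\|
&&\mbox{for }s_{j+1}<t\le s_{j+2}.
\end{align*}
Thus $D_s\le2D_{s_j}+D_{s_{j+1}}\to0$.

\medskip
(c) Define an adapted sequence by $p_0=0$ and $p_t=\Phi_t((1-a_t)p_{t-1})$. For
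$s_j<t\le s_{j+1}$,
$$
\|p_t-\Phi_{s_j,t}0\|\le(1-a_t)\|p_{t-1}-\Phi_{s_j,t-1}0\|+a_tD_{s_j}.
$$
Hence $\|p_t\|\le\|p_{s_j}\|\prod_{k=s_j+1}^t(1-a_k)+2D_{s_j}$. At $t=s_{j+1}$ the
product is at most $e^{-1}$. It follows that $p_t\to0$ on $A$.

Let $X_t=1+\|Z_t-p_t\|^2$. From $\|Z_t-p_t\|\le\|Y_t-(1-a_t)p_{t-1}\|$ we get
$E\{X_t\mid\cf_{t-1}\}\le X_{t-1}+H_t$, where
$$
H_t=2Z_{t-1}^Tg_t+\|g_t\|^2+\sigma_t^2+2\|p_{t-1}\|\big(a_t\|Z_{t-1}\|+\|g_t\|\big).
$$
Put $B_t=[H_t]^+/X_{t-1}$, which is predictable. On $A\cap\{\|Z_t\|\to\infty\}$ we
eventually have $2\|p_{t-1}\|\le c$ and $\|Z_{t-1}\|^2\le2X_{t-1}$, so (H5) gives
$B_t\le2q_t$. By the Robbins--Siegmund theorem $X_t$ has a finite limit on this
event, which is therefore null. (If some $\sigma_t$ are infinite, start at a time
$n$, set $X_t$ and $B_t$ to zero from the first $t>n$ with $\sigma_t=\infty$
onwards, and take the union over $n$.) \epf

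\begin{remark}\rm
Conditions (H1) and (H3) tie the size of the mean step to the inward drift, which
(S) and (C) do not. Some restriction beyond (S) and (C) is unavoidable in Theorem
\ref{main}. Indeed, for $m=1$, $z^0=0$ and $U_t=[t^{-1/2},2]$ we have $D_s\to0$
for every clock, and yet Theorem \ref{square}(b) applies. Note also that for a
general $V$ we do not claim that $A_V$ is necessary.
\end{remark}

\subsection{Sufficient conditions and their sharpness}

\begin{corollary}\label{classical}
Let $R_t=R$ be non-random and continuous. Let $\gm_t$ be a scalar, state
independent sequence which is a clock, and take $a_t=\gm_t$. Suppose that
\begin{description}
\item[(1)] $(z-z^0)^TR(z)<0$ for $z\ne z^0$;
\item[(2)] $\|R(Z_{t-1})\|^2+E\{\|\ve_t(Z_{t-1})\|^2\mid\cf_{t-1}\}
\le r_t(1+\|\Dl_{t-1}\|^2)$, where $\sum r_t\gm_t^2<\infty$;
\item[(3)] either the $U_t$ eventually lie in a bounded set, or for some $c>0$ and
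all large $\|z\|$,
$\ (z-z^0)^TR(z)\le-c\,(\|z-z^0\|+\|R(z)\|)$.
\end{description}
Then $\{Z_t\to z^0\}=\{D_s\to0\}$.
\end{corollary}

\pf Take $V(u)=\|u\|^2$. Continuity of $R$ gives (H1) and (H4), and together with
(1) it gives (H3). Condition (2) gives (H2). Conditions (2) and (3) give (H5) with
$q_t=2r_t\gm_t^2$. \epf

It remains to decide when $A_V$ or $A$ occurs. This is a deterministic question,
and the next two statements apply to each outcome separately. Given a set $N$ of
unit vectors, an {\em $N$-polyhedron} is a nonempty intersection of finitely many
(possibly no) half-spaces $\{z:n^Tz\le b\}$ with $n\in N$, $b\in\R$. Intervals,
boxes and sets defined by restrictions $z_i-z_k\le b_{ik}$ are examples with $N$
finite. We first show how far bounds satisfying (L) may be perturbed.

\begin{corollary}\label{perturb}
Let $V$ be proper. Let $U_t^*$ be nonempty closed convex sets such that,
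eventually, $V([z]_{U_t^*}-z^0)\le V(z-z^0)$ for all $z$. Let $h_t$ be the
Hausdorff distance between $U_t$ and $U_t^*$. Then $A_V$ occurs in each of the
following cases:
\begin{description}
\item[(a)] $\sum_{k=s+1}^{\tau(s)}h_k^2\to0$ as $s\to\infty$;
\item[(b)] $h_t\to0$, and all $U_t$, $U_t^*$ are $N$-polyhedra for one finite $N$;
\item[(c)] $h_t\to0$, and eventually all $U_t$, $U_t^*$ contain one fixed ball of
positive radius.
\end{description}
\end{corollary}

\pf Fix $z$ and a large $s$. Let $x_s=x_s^*=z$, $x_k=[x_{k-1}]_{U_k}$ and
$x_k^*=[x_{k-1}^*]_{U_k^*}$. Then $V(x_k^*)\le V(z)$, so the $x_k^*$ stay in a
fixed compact set. It suffices to show that
$\max_{s\le t\le\tau(s)}\|x_t-x_t^*\|\to0$. In case (b) this follows from Lemma
\ref{poly} in the Appendix.

Put $v_k=x_{k-1}-x_k$ and $v_k^*=x_{k-1}^*-x_k^*$. Since $x_k^*$ is within $h_k$
of $U_k$, \eqref{VI} gives $v_k^T(x_k-x_k^*)\ge-h_k\|v_k\|$. Similarly
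$v_k^{*T}(x_k^*-x_k)\ge-h_k\|v_k^*\|$. Therefore
\begin{align}
\|x_k-x_k^*\|^2-\|x_{k-1}-x_{k-1}^*\|^2
&\le2h_k(\|v_k\|+\|v_k^*\|)-\|v_k-v_k^*\|^2\label{one}\\
&\le4h_k\|v_k^*\|+h_k^2 .\label{two}
\end{align}
The hypothesis on $U_k^*$, applied at the root, shows that $0\in U_k^*$. So
$\sum\|v_k^*\|^2\le\|z\|^2$ by \eqref{VI}. Now \eqref{two} yields
$$
\|x_t-x_t^*\|^2\le4\|z\|\Big(\sum_{k=s+1}^th_k^2\Big)^{1/2}+\sum_{k=s+1}^th_k^2,
$$
which proves (a).

In case (c), let the ball have centre $p$ and radius $\rho$. By \eqref{VI},
$v_k^T(x_k-p)\ge\rho\|v_k\|$, so that
$2\rho\|v_k\|\le\|x_{k-1}-p\|^2-\|x_k-p\|^2$. The same holds for $v_k^*$. Summing
\eqref{one} gives $\|x_t-x_t^*\|^2\le2\rho^{-1}\|z-p\|^2\sup_{k>s}h_k$. \epf

\begin{corollary}\label{dist}
The event $A$ occurs if
\begin{equation}\label{window}
\sum_{k=s+1}^{\tau(s)}d_k^2\to0\qquad\mbox{as }s\to\infty,
\end{equation}
and in particular if $d_t^2=o(a_t)$. Moreover, $A$ is equivalent to $d_t\to0$ if
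the $U_t$ are $N$-polyhedra for one finite $N$, or contain a fixed ball of
positive radius, or are Euclidean balls with bounded radii.
\end{corollary}

\pf We know that $d_t\to0$ on $A$. The translate $U_t^*=U_t-\Phi_t0$ contains $0$,
and $h_t\le d_t$. So Corollary \ref{perturb} with $V(u)=\|u\|^2$ proves all
assertions but the last; in case (c), halve the radius of the fixed ball.

Let $U_t$ be a ball with centre $p$ and radius $\rho$. We claim that
$$
\|\Phi_ty\|^2\le\max\{\|y\|^2,\ d_t(d_t+2\rho)\}.
$$
This is clear if $0\in U_t$ or $y\in U_t$. Otherwise $\|p\|=\rho+d_t$ and, with
$x=\Phi_ty$, the vector $y-x$ is a positive multiple of $x-p$. Also
$2x^T(x-p)=\|x\|^2-d_t(d_t+2\rho)$. If this is nonnegative, then $\|y\|\ge\|x\|$.
The claim follows, and iterating it gives $D_s\to0$. \epf

Neither \eqref{window} nor the finiteness of $N$ can be relaxed.

\begin{corollary}\label{sharp}
Let $m\ge2$ and let the clock be non-random. In each of the following cases the
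non-random bounds can be chosen so that $P(Z_t\to z^0)=0$ for every procedure
satisfying {\rm(H1)}, {\rm(H2)} and {\rm(H4)}.
\begin{description}
\item[(a)] The $U_t$ are straight lines, and $d_t$ is any prescribed nonnegative
sequence for which \eqref{window} fails.
\item[(b)] The $U_t$ are $N$-polyhedra with $d_t\to0$, and $N=-N$ is any
prescribed infinite set of unit vectors.
\end{description}
\end{corollary}

\pf By Theorem \ref{main}(b) it suffices to arrange that $D_s\not\to0$.

(a) If $d_t\not\to0$, any lines at these distances will do. Otherwise, for large
$t$, write $d_t=\sin\theta_t$ with $0\le\theta_t\le\pi/4$. With orthonormal vectors
$e_1,e_2$, let
\begin{equation}\label{lines}
U_t=e_1+\R u_t,\qquad u_t=e_1\cos\theta_t+(-1)^te_2\sin\theta_t .
\end{equation}
This line is at distance $\sin\theta_t$ from $0$. Consecutive lines meet at $e_1$
at the angle $\theta_{t-1}+\theta_t$, so
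$$
\|\Phi_{s,t}0-e_1\|=\cos\theta_{s+1}\prod_{k=s+2}^t\cos(\theta_{k-1}+\theta_k)
\le\prod_{k=s+1}^t\cos\theta_k\le\exp\Big(-\frac12\sum_{k=s+1}^td_k^2\Big).
$$
Hence $D_s\ge1-\exp\big(-\frac12\sum_{k=s+1}^{\tau(s)}d_k^2\big)$, which does not
tend to zero.

(b) By compactness, $N$ contains pairs $n,n'$ making an arbitrarily small angle
$\theta>0$. The hyperplanes $\{n^Tz=0\}$ and $\{n'^Tz=\sin\theta\}$ are
$N$-polyhedra within distance $\sin\theta$ of $0$. In the plane spanned by $n$ and
$n'$ they meet at a point $e$ of norm one. Starting at $0$, project alternately on
the second hyperplane and the first. Each projection multiplies the distance to
$e$ by $\cos\theta$, so a finite block of them carries $0$ to a point of norm at
least $1/2$. Since $a_t\to0$, we have $\tau(s)-s\to\infty$. We can therefore place
a sequence of such blocks, with $\theta\to0$, at the beginnings of disjoint
windows. At all other times take $U_t=\R^m$. \epf

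After rescaling, the criterion also decides rates of convergence. Rates for
admissible bounds were obtained in \cite{SZ1}.

\begin{corollary}\label{rate}
Let $\gm_t=a_t=1/t$. Suppose that, for some constants $\mu,K>0$ and all $t$ and
$u$,
$$
u^TR_t(z^0+u)\le-\mu\|u\|^2,\qquad\|R_t(z^0+u)\|\le K\|u\|,
$$
and that $E\{\|\ve_t(Z_{t-1})\|^2\mid\cf_{t-1}\}\le K(1+\|\Dl_{t-1}\|^2)$. Let
$0<\beta<\min(\mu,1/2)$. Then $t^\beta\Dl_t\to0$ if and only if the event $A$
occurs for the sets $t^\beta(U_t-z^0)$ and the root $0$. In particular,
$d_t=o(t^{-\beta-1/2})$ is sufficient. For $N$-polyhedra with $N$ finite,
$d_t=o(t^{-\beta})$ is necessary and sufficient.
\end{corollary}

\pf For $t\ge2$, the process $\tilde Z_t=t^\beta Z_t$ is of the form \eqref{TSA},
with sets $t^\beta U_t$, noise $\tilde w_t=t^\beta w_t$ and mean step
$$
\tilde g_t=\big((t/(t-1))^\beta-1\big)\tilde Z_{t-1}+t^{\beta-1}R_t(Z_{t-1}).
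$$
For a constant $C$ and all large $t$,
$$
\|\tilde g_t\|\le\frac Ct\|\tilde Z_{t-1}\|,\qquad
\tilde Z_{t-1}^T\tilde g_t\le-\frac{\mu-\beta}{2t}\|\tilde Z_{t-1}\|^2,\qquad
\tilde\sigma_t^2\le Kt^{2\beta-2}(1+\|\tilde Z_{t-1}\|^2).
$$
So (H1)--(H5) hold with $V(u)=\|u\|^2$. Apply Theorem \ref{main} and Corollary
\ref{dist}. \epf

\subsection{Examples}

{\bf Example 1} \ Let $X_1,X_2,\dots$ be i.i.d.\ random vectors with mean $z^0$
and finite variance, where $X_t$ is $\cf_t$-measurable and independent of
$\cf_{t-1}$. Let $U_t$ be {\em any} truncation sequence such that $U_t$ contains
the sample mean $\bar X_t$. It may consist of confidence regions of a fixed level,
or of hyperplanes through $\bar X_t$ whose directions depend arbitrarily on the
data. Since $\bar X_t\in U_t$,
$$
\bar X_t=\big[\bar X_{t-1}+t^{-1}(X_t-\bar X_{t-1})\big]_{U_t}.
$$
This is a procedure \eqref{TSA} with $R(z)=z^0-z$, and it converges by the strong
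law of large numbers. By Theorem \ref{main}(b), $P(A)=1$ for the clock $1/t$.
Consequently every procedure with $\gm_t=1/t$ and these bounds that satisfies the
conditions of Corollary \ref{classical} converges to $z^0$. Here the necessity part
of the theorem is what verifies the hypothesis of the sufficiency part.

\medskip\noindent
{\bf Example 2} \ Let $m=2$, $z^0=0$, $R(z)=-z$ and $\gm_t=1/t$. Let $\ve_t$ be
martingale differences with bounded conditional variances. Take the lines
\eqref{lines} with $\theta_t=c/\sqrt t$, $c>0$. They approximate the correct
constraint $z_2=0$ with errors of order $t^{-1/2}$ in the coefficients, and
$d_t\le c/\sqrt t$. Nevertheless,
$$
Z_t\to\frac{2c^2}{1+2c^2}\,e_1\ne z^0 .
$$
To see this, write $Z_t=e_1+r_tu_t$. For $t\ge2$,
$$
r_t=(1-t^{-1})\cos(\theta_{t-1}+\theta_t)\,r_{t-1}-t^{-1}\cos\theta_t+t^{-1}u_t^T\ve_t .
$$
With $\kappa=1+2c^2$ and $x_t=r_t+1/\kappa$, this reads
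$$
x_t=\big(1-\kappa/t+O(t^{-2})\big)x_{t-1}+O(t^{-2})+t^{-1}u_t^T\ve_t ,
$$
where the $O$-terms are non-random. Hence
$$
E\{1+x_t^2\mid\cf_{t-1}\}\le\big(1+O(t^{-2})\big)(1+x_{t-1}^2)-2\kappa x_{t-1}^2/t .
$$
By the Robbins--Siegmund theorem, $x_t^2$ converges and $\sum x_{t-1}^2/t<\infty$.
So $x_t\to0$, and $Z_t\to(1-1/\kappa)e_1$. Together with Example 1, this shows
that errors of the usual statistical order $t^{-1/2}$ may or may not be harmless.

\medskip\noindent
{\bf Example 3} \ Let $R(z)=H(z)-z$, where
$\|H(z)-z^0\|_\infty\le\kappa\|z-z^0\|_\infty$ with $\kappa<1$, as in discounted
dynamic programming. Let the $U_t$ be random boxes inside a fixed bounded set, for
instance estimated lower and upper bounds for the coordinates of $z^0$. Let
$\gm_t=a_t$ be a clock. Suppose that, for some $r\in(1,2]$, the conditional moments
of order $r$ of $\ve_t(Z_{t-1})$ are bounded and $\sum\gm_t^r<\infty$. Then (H1),
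(H2), (H4) and (H5) hold.

Condition (H3) may fail for the Euclidean norm. Take instead $V(u)=\sum_i|u_i|^p$,
with $p\ge2$ so large that $\kappa m^{1/p}<1$. H\"older's inequality gives
$$
V'(u)R(z^0+u)\le-p\,(1-\kappa m^{1/p})\,V(u),
$$
so (H3) holds. The box $U_t^*=U_t+z^0-\Phi_tz^0$ contains $z^0$, and projection on
it increases none of the $|z_i-z_i^0|$. By Corollary \ref{perturb}(b),
$\{d_t\to0\}\subset A_V$. Theorem \ref{main} now shows that $Z_t\to z^0$ if and
only if $d_t\to0$.

\section{Appendix}

The first lemma is a standard truncation argument.

\begin{lemma}\label{noise}
Conditions {\rm(H1)} and {\rm(H2)} imply \eqref{small}.
\end{lemma}

\pf Put $w_t'=J_tw_t{\bf1}\{\|w_t\|\le1\}$ and $w_t''=J_tw_t-w_t'$. By (H2),
$$
\sum_tE\{\|w_t'\|^2+\|w_t''\|\mid\cf_{t-1}\}<\infty .
$$
A nonnegative adapted series converges wherever the series of its conditional
expectations does. Hence $\sum(\|w_t'\|^2+\|w_t''\|)<\infty$, and so
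$\sum J_t\|w_t\|^2<\infty$. By (H1), for large $s$,
$\sum_{k=s+1}^{\tau(s)}J_k\|g_k\|^2\le2K^2\sup_{k>s}a_k\to0$. This proves the
second part of \eqref{small}. For the first, write
$$
J_t\xi_t^Tw_t=\xi_t^T\big(w_t'-E\{w_t'\mid\cf_{t-1}\}\big)
+\xi_t^T\big(w_t''-E\{w_t''\mid\cf_{t-1}\}\big).
$$
The first terms are martingale differences with summable conditional variances, so
their series converges. The second terms are absolutely summable. \epf

The proof of the next lemma follows the idea in \cite{DI} of using a convex
function whose level sets are flat in the directions of nearly active constraints.

\begin{lemma}\label{poly}
For each finite set $N$ of unit vectors there is a constant $C_N$ with the
following property. Let $U_k$ and $U_k^*$ be $N$-polyhedra at Hausdorff distance at
most $h$, for $s<k\le t$. If $x_s=x_s^*$, $x_k=[x_{k-1}]_{U_k}$ and
$x_k^*=[x_{k-1}^*]_{U_k^*}$, then $\|x_t-x_t^*\|\le C_Nh$.
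\end{lemma}

\pf We may assume that $h>0$ and $N=-N\ne\emptyset$. Let ${\cal L}$ be the finite
family consisting of $\R^m$ and all intersections of the hyperplanes $n^\perp$,
$n\in N$. Let $Q_L$ be the orthogonal projection on $L\in{\cal L}$, and let
$\kappa$ be the smallest nonzero value of $\|Q_Ln\|$ over $L\in{\cal L}$ and
$n\in N$. Define $c_i\ge0$ and a function $F$ by
$$
c_0=0,\qquad c_{i+1}^2=c_i^2+\frac{(c_i+2h)^2}{\kappa^2},\qquad
F(u)=\max_{L\in{\cal L}}\big\{\|Q_Lu\|^2+c^2_{{\rm codim}\,L}\big\}.
$$
Then $c_m=C_Nh$ with $C_N$ independent of $h$. Also $F(u)\ge\|u\|^2$ and
$F(0)\le c_m^2$. It therefore suffices to show that $F(x_k-x_k^*)$ does not
increase with $k$.

Let $u=x_k-x_k^*$, and let $L$, of codimension $i$, attain the maximum in $F(u)$.
We claim that
\begin{equation}\label{claim}
n\in N,\quad n^Tu\ge-h\qquad\Longrightarrow\qquad n^TQ_Lu\ge0 .
\end{equation}
This is clear if $Q_Ln=0$. Otherwise $L'=L\cap n^\perp$ has codimension $i+1$, and
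the maximality of $L$ gives
$$
\frac{(n^TQ_Lu)^2}{\|Q_Ln\|^2}=\|Q_Lu\|^2-\|Q_{L'}u\|^2\ge c_{i+1}^2-c_i^2 .
$$
So $|n^TQ_Lu|\ge c_i+2h$. Comparing $L$ with $\R^m$ gives $\|u-Q_Lu\|\le c_i$, and
so $n^TQ_Lu\ge-h-c_i$. These two bounds prove \eqref{claim}.

The vector $v=x_{k-1}-x_k$ is a nonnegative combination of vectors $n\in N$ for
which $x_k$ maximises $n^Tz$ over $U_k$. Each of them satisfies $n^Tu\ge-h$,
because $x_k^*$ is within $h$ of $U_k$. In the same way, with
$v^*=x_{k-1}^*-x_k^*$, the vector $-v^*$ is a nonnegative combination of vectors
$n\in N$ with $n^Tu\ge-h$. By \eqref{claim}, $(v-v^*)^TQ_Lu\ge0$. Hence
$$
F(x_{k-1}-x_{k-1}^*)\ge\|Q_L(u+v-v^*)\|^2+c_i^2\ge\|Q_Lu\|^2+c_i^2=F(u),
$$
as required. \epf

\end{document}
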